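# The Maximum Volume of the Service Rate Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the service rate region of a system with $k$ data objects and $n$ servers can be. Our main result solves this open problem asymptotically for binary codes. As $k\to\infty$ with $n\ge k^{14}$, the maximum volume is
$$\frac{\gamma+o(1)}{\sqrt{\pi k}}\left(\frac{\sqrt e\,n}{k}\right)^k,\qquad \gamma=\frac{\sqrt{17}-1}{4}\,e^{(5-\sqrt{17})/16}.$$
The upper bound holds for every $n$, and also for nonlinear codes. In every asymptotically optimal linear system, half of the servers store a single object and a fraction $(5-\sqrt{17})/16$ store a sum of two. We also show that ternary codes achieve exponentially larger volumes than binary codes, and that larger fields bring no further gain when the number of servers is large. Finally, we determine the number of binary servers needed for independent random demands.

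## Introduction

A distributed storage system keeps $k$ data objects on $n$ servers, each of which answers requests at a bounded rate. The demand vectors that the system can sustain form its *service rate region*, a polytope in $\mathbb R^k$ introduced in [1]. When the demand is not known in advance, the volume of this polytope is a natural measure of performance. Aktaş, Joshi, Kadhe, Kazemi and Soljanin [2, Section III-B] posed the problem of finding the code that maximizes the volume for given $n$ and $k$. They also asked for the least number of servers that supports a prescribed demand distribution.

Most known results concern a code that is fixed in advance. There are descriptions of the region, complete or partial, for simplex codes [1, 6], MDS codes [2, 9], Reed–Muller codes [6, 10, 15], and codes from ovals [5]. Mixtures of replicas and MDS parities were analyzed for two objects in [1], where they were seen to outperform both ingredients, and for three objects in [4]. The work closest to this paper is that of Alfarano, Kılıç, Ravagnani and Soljanin [3]. They treat the volume as a parameter of the generator matrix, and compute it for replication and for systematic MDS matrices with $k\in\{2,3\}$ and $n\ge 2k$.

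On the design side, Kazemi, Kurz, Soljanin and Sprintson [7] bound the number of binary servers needed to cover a given region, with tight results for $k=2$. Kılıç, Ravagnani and Soljanin [8] ask how this number depends on the field. To our knowledge, even the exponential growth rate of the maximum volume was unknown, over any field.

**Contributions.** We determine the maximum volume for binary codes up to a factor $1+o(1)$, once $n$ exceeds a fixed power of $k$ (Theorem 3.1). We also determine the proportions of columns of weight one and two in every asymptotically optimal matrix. Under the sole assumption that $k$ and $n/k$ tend to infinity, the best binary code improves on replication by a factor $\sqrt e$ per object.

We then describe the role of the field. The service rate region of a matrix over any finite field is contained in that of a ternary matrix with at most $3^k$ more columns (Corollary 4.2). Consequently all fields with at least three elements give the same gain per object. We prove that this gain lies between $1.70$ and $e^2/4<1.85$, so it exceeds $\sqrt e=1.648\ldots$ (Theorem 4.3). We do not determine its exact value. For independent random demands, we show that the binary storage cost of an object is its mean demand plus its mean absolute deviation from the median (Theorem 5.1).

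From earlier work we use the region of the simplex code [1] and the hyperplane bound [6]. Describing a code by its column multiplicities, averaging the hyperplane bound, and placing simplex codes on subsets of the objects are ideas found in [7].

Section 1 states the problem, and Section 2 introduces systems with real multiplicities. Section 3 proves the main theorem. Section 4 treats larger fields, and Section 5 treats random demands. The classical results we need are stated in the appendix.

## 1. System Model and Problem Formulation

This section fixes the model and defines the quantity we study. We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. The standard basis vectors are $e_1,\dots,e_k$, and $\operatorname{supp}(v)$ is the set of nonzero coordinates of $v$. For $\lambda\in\mathbb R^k$ and $S\subseteq[k]$ we let $\lambda(S)=\sum_{i\in S}\lambda_i$.

### 1.1 Storage and Service Model

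A system is given by a matrix $G\in\mathbb F_q^{k\times n}$ of rank $k$ without zero columns. For data $x\in\mathbb F_q^k$, server $\nu$ stores the $\nu$-th entry of $xG$. Every server has capacity one.

**Definition 1.1.** A set $R\subseteq[n]$ is a **recovery set** for object $i$ if $e_i$ lies in the span of the columns indexed by $R$. An **allocation** assigns a rate $\lambda_{i,R}\ge0$ to each object $i$ and each of its recovery sets $R$. It **serves** the vector $\lambda$ with $\lambda_i=\sum_R\lambda_{i,R}$, and puts the **load** $\sum_i\sum_{R\ni\nu}\lambda_{i,R}$ on server $\nu$. The **service rate region** $\Lambda(G)$ is the set of vectors served by allocations with all loads at most $1$.

### 1.2 The Volume Problem

**Definition 1.2.** For $n\ge k$, let $V_q(n,k)$ be the maximum of $\operatorname{vol}\Lambda(G)$ over all systems $G\in\mathbb F_q^{k\times n}$.

Every $\lambda\in\Lambda(G)$ has $\lambda([k])\le n$. Hence $V_q(n,k)\le n^k/k!\le(en/k)^k$.

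**Example 1.3.** Replication gives volume at most $(n/k)^k$, with equality possible when $k$ divides $n$; see [3]. Repeating the binary simplex code gives the region $\lambda([k])\le 2^{k-1}n/(2^k-1)$; see [1]. The $k$-th root of its volume is $(e/2+o(1))\,n/k$, where $e/2=1.359\ldots$ ▲

## 2. Fractional Systems

The region $\Lambda(G)$ depends only on how often each vector occurs as a column of $G$. In this section we allow these multiplicities to be real, which lets us add and average systems.

**Definition 2.1.** A **fractional system** over $\mathbb F_q$ is a function $w:\mathbb F_q^k\setminus\{0\}\to\mathbb R_{\ge0}$. Its **mass** is $|w|=\sum_vw(v)$. Here a recovery set for object $i$ is a set of nonzero vectors whose span contains $e_i$. We let $\Lambda(w)$ be the set of vectors served by allocations that put load at most $w(v)$ on each $v$. The indicator function of $v$ is denoted by $\mathbf 1_v$.

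The set $\Lambda(w)$ is a linear image of the polytope of admissible allocations, so it is a polytope. It is **down-monotone**: if $0\le\lambda'\le\lambda\in\Lambda(w)$, then $\lambda'\in\Lambda(w)$.

**Lemma 2.2.** Fractional systems have the following properties.

1. $\Lambda(tw)=t\Lambda(w)$ for $t>0$, and $\Lambda(w+w')\supseteq\Lambda(w)+\Lambda(w')$.
2. If $w_G(v)$ is the number of columns of $G$ equal to $v$, then $\Lambda(G)=\Lambda(w_G)$.
3. Suppose that $|w|\le k$ and that $w$ is nonzero on at most $M<n$ vectors. Then
$$V_q(n,k)\ge\Big(\frac{n-M}{k}\Big)^k\operatorname{vol}\Lambda(w).$$

*Proof.* For the first part, scale and add allocations.

For the second, an allocation for $G$ gives one for $w_G$ when each server is replaced by its column. Conversely, replace each vector of a recovery set by a uniformly random server storing it, and take expected rates.

For the third, we may assume that $\operatorname{vol}\Lambda(w)>0$, so the support of $w$ spans $\mathbb F_q^k$. Take $\lceil (n-M)w(v)/k\rceil$ copies of each $v$. This uses at most $n$ columns, and we fill the remaining ones with $e_1$. ∎

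The next lemma is the usual allocation for the simplex code [1, 7]. For a nonempty set $B\subseteq[k]$, let $\sigma_B$ take the value $2q^{-|B|}$ on the nonzero vectors supported in $B$, and $0$ elsewhere.

**Lemma 2.3.** We have $|\sigma_B|\le2$, and $e_i\in\Lambda(\sigma_B)$ for all $i\in B$.

*Proof.* For each $v$ supported in $B$, serve object $i$ at rate $q^{-|B|}$ from $\{v,v+e_i\}\setminus\{0\}$. Each nonzero vector supported in $B$ is used twice. ∎

For a binary fractional system $w$ and $S\subseteq[k]$, let $w[S]$ be the sum of $w(v)$ over all $v$ with $|\operatorname{supp}(v)\cap S|$ odd. Define
$$\mathcal P(w)=\{\lambda\in\mathbb R^k_{\ge0}\mid\lambda(S)\le w[S]\text{ for all }S\subseteq[k]\}.$$
The following is the hyperplane bound of [6].

**Lemma 2.4.** For $q=2$ we have $\Lambda(w)\subseteq\mathcal P(w)$.

*Proof.* The vectors with $|\operatorname{supp}(v)\cap S|$ even form a subspace that contains no $e_i$ with $i\in S$. So every recovery set for an object in $S$ contains a vector counted by $w[S]$. ∎

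**Lemma 2.5.** Let $\bar w$ be the average of $w$ over all permutations of the $k$ coordinates. Then $\operatorname{vol}\Lambda(\bar w)\ge\operatorname{vol}\Lambda(w)$. For $q=2$ we also have $\operatorname{vol}\mathcal P(\bar w)\ge\operatorname{vol}\mathcal P(w)$.

*Proof.* By Lemma 2.2(1), $\Lambda(\bar w)$ contains the Minkowski average of $k!$ congruent copies of $\Lambda(w)$. Apply the Brunn–Minkowski inequality (Theorem A.1). The same argument applies to $\mathcal P$, because $w[S]$ is linear in $w$. ∎

Averaging leads to constraints on the sorted coordinates of $\lambda$, for which we use the following notation.

**Notation 2.6.** For $\lambda\in\mathbb R^k_{\ge0}$, let $\lambda_{(1)}\ge\dots\ge\lambda_{(k)}$ be its sorted coordinates, and let $\lambda_{(k+1)}=0$. We put
$$\delta_i=\lambda_{(i)}-\lambda_{(i+1)},\qquad L_j=\lambda_{(1)}+\dots+\lambda_{(j)}=\sum_{i=1}^k\min\{i,j\}\,\delta_i.$$

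On each of the $k!$ cones where the order of the coordinates is fixed, $\lambda\mapsto\delta$ is a volume-preserving linear bijection onto $\mathbb R^k_{\ge0}$. Hence, for positive numbers $\tau,b_1,\dots,b_k$,
$$\operatorname{vol}\Big\{\lambda\in\mathbb R^k_{\ge0}\ \Big|\ \sum_ib_i\delta_i\le\tau\Big\}=\frac{\tau^k}{b_1\cdots b_k}.\tag{1}$$

## 3. The Maximum Volume of a Binary System

In this section $q=2$, and all asymptotic notation refers to $k\to\infty$. We set
$$m_*=\frac{5-\sqrt{17}}{16}=0.0548\ldots,\qquad\gamma=\frac{\sqrt{17}-1}{4}\,e^{m_*}=0.8247\ldots,\qquad\Omega_k=\frac{e^{k/2}}{\sqrt{\pi k}}.$$
The following is our main result.

**Theorem 3.1.**

1. Uniformly in $n\ge k$, we have $V_2(n,k)\le(\gamma+o(1))\,\Omega_k\,(n/k)^k$.
2. Uniformly in $n\ge k^{14}$, we have $V_2(n,k)=(\gamma+o(1))\,\Omega_k\,(n/k)^k$.
3. Suppose that $G_k\in\mathbb F_2^{k\times n_k}$ satisfies $\operatorname{vol}\Lambda(G_k)=(\gamma+o(1))\,\Omega_k\,(n_k/k)^k$. Then the fraction of columns of Hamming weight one is $1/2+o(k^{-1/2})$, and the fraction of weight two is $m_*+o(1)$.

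The proof compares all systems of mass $k$ with one polytope $\mathcal H$, in which the sum of the $\lfloor k/2\rfloor$ largest demands is bounded by about $k/2$. After averaging, every region lies in $\mathcal H$. We then bound the probability that a random point of $\mathcal H$ satisfies the hyperplane bounds for sets of size $k/2+O(\sqrt k)$, and construct a system that attains this probability.

### 3.1 A Reference Polytope

Let $h=\lfloor k/2\rfloor$ and $\tau=k/4+h/2+3$. For $j\in[k]$ define
$$y_j=\frac{j-k/2}{\sqrt k},\qquad Y_j=L_j-\frac j2-\frac k4,$$
and let
$$\mathcal H=\{\lambda\in\mathbb R^k_{\ge0}\mid L_h\le\tau\}=\{\lambda\in\mathbb R^k_{\ge0}\mid Y_h\le3\}.$$
We have $(\tau/h)^k=e^{k/2-h+6+o(1)}$. So (1) and Stirling's formula give
$$\operatorname{vol}\mathcal H=\frac{\tau^k}{h!\,h^{k-h}}=(e^6+o(1))\,\Omega_k.\tag{2}$$

Throughout the section, $X$ is an exponential random variable of mean $1$, and $Z$ is an independent standard normal variable.

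**Lemma 3.2.** Let $\lambda$ be uniformly distributed in $\mathcal H$, and let $\zeta=\sqrt k\,(\lambda_{(h+1)}-1/2)$. Then $(Y_h,\zeta)$ converges in distribution to $(3-X/2,\ Z/2)$. Moreover, for fixed $A,\eta>0$, the following inequalities hold with probability $1-o(1)$:

- (a) $Y_j\ge Y_h+\zeta y_j-y_j^2/2-\eta$ for all $j$ with $|y_j|\le A$;
- (b) $Y_j\le Y_h+\zeta y_j-(1-\eta)y_j^2/2+\eta$ for all $j\in[k]$;
- (c) $\lambda_{(1)}\le0.6\ln k$.

*Proof.* The vector $(\min\{i,h\}\,\delta_i/\tau)_{i\in[k]}$ is uniform in the standard simplex. By Proposition A.4 we may write
$$\delta_i=\frac{\theta X_i}{\min\{i,h\}},\qquad\theta=\frac{\tau}{X_0+\dots+X_k},\tag{3}$$
where $X_0,\dots,X_k$ are independent copies of $X$. Then $\theta\to1/2$ in probability, and $Y_h=3-\theta X_0$.

Let $T_1=X_1+\dots+X_h$ and $T_2=X_{h+1}+\dots+X_k$. We have
$$\lambda_{(h+1)}=\frac\tau h\cdot\frac{T_2}{X_0+T_1+T_2},\qquad\frac\tau h=1+O(1/k).$$
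Hence $\zeta-(T_2-T_1)/(2\sqrt k)\to0$ in probability. Since $T_2-T_1$ is independent of $X_0$, the central limit theorem gives the joint limit.

For $j=h+r$, where $r$ may have either sign, we have $L_j=L_h+r\lambda_{(h+1)}-D_r$. Here $D_0=0$ and, for $s\ge1$,
$$D_s=\sum_{a=1}^{s-1}(s-a)\,\delta_{h+a},\qquad D_{-s}=\sum_{a=0}^{s-1}(s-a)\,\delta_{h-a}.$$
Therefore
$$Y_{h+r}=Y_h+\zeta r/\sqrt k-D_r.\tag{4}$$

For an infinite sequence $(X'_a)$ of independent copies of $X$, the strong law of large numbers and summation by parts give $s^{-2}\sum_{a<s}(s-a)X'_a\to1/2$ almost surely. We apply this to the sequences $(X_{h+a})$ and $(X_{h-a})$. The factor $\theta/\min\{i,h\}$ in (3) is always at least $\theta/h$, and it is $(1+o(1))\theta/h$ when $|i-h|\le(A+1)\sqrt k$. Also $k\theta/h\to1$ in probability. So for each fixed $\varepsilon>0$, with probability $1-o(1)$,
$$D_r\ge(1-\varepsilon)\frac{r^2}{2k}\quad\text{whenever }|r|\ge k^{1/4},$$
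$$D_r\le(1+\varepsilon)\frac{r^2}{2k}\quad\text{whenever }k^{1/4}\le|r|\le(A+1)\sqrt k.$$
On each side of zero, $D_r$ is nonnegative and nondecreasing in $|r|$. Thus for $|r|<k^{1/4}$ both $D_r$ and $r^2/k$ are $o(1)$. Finally,
$$|r/\sqrt k-y_j|\le\frac1{2\sqrt k},\qquad|r^2/k-y_j^2|\le\frac{1+y_j^2}{\sqrt k}.$$
Inserting these estimates into (4), with $\varepsilon$ small in terms of $A$ and $\eta$, proves (a) and (b).

For (c), note that $\lambda_{(1)}/\theta=\sum_{i=1}^kX_i/\min\{i,h\}$ has mean $\ln k+O(1)$ and bounded variance. So $\lambda_{(1)}/\ln k\to1/2$ in probability. ∎

The constant $\gamma$ comes from a Gaussian integral. For $m\in[0,1]$, $\beta\in\mathbb R$ and $A\in(0,\infty]$, let
$$W_A=\sup_{y\in\mathbb R,\ |y|\le A}\Big(\big(Z/2-\beta\big)y-(1-4m)\frac{y^2}2\Big)\ge0,\qquad\Psi(m,\beta)=e^m\,\mathbb E\,e^{-2W_\infty}.$$
We also set $\Psi(m,\pm\infty)=0$.

**Lemma 3.3.** The maximum of $\Psi$ is $\gamma$, and it is attained only at $(m_*,0)$.

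*Proof.* If $m\ge1/4$, then $W_\infty=\infty$ almost surely and $\Psi=0$. Otherwise $2W_\infty=(Z/2-\beta)^2/(1-4m)$, and integration gives
$$\Psi(m,\beta)=e^m\sqrt{\frac{2-8m}{3-8m}}\ \exp\Big(-\frac{2\beta^2}{3-8m}\Big).$$
Thus $\beta=0$ at a maximum. The derivative of $\ln\Psi(m,0)$ is
$$1-\frac4{(2-8m)(3-8m)}.$$
It is strictly decreasing on $[0,1/4)$ and vanishes at $m_*$. At that point the square root equals $1-4m_*=(\sqrt{17}-1)/4$. ∎

### 3.2 The Outer Bound

For a fractional system $w$ of mass $k$, let $m_\ell$ be the fraction of its mass on vectors of Hamming weight $\ell$, and let $\beta(w)=\sqrt k\,(m_1-1/2)$.

**Proposition 3.4.** Consider binary fractional systems $w$ of mass $k$, along a sequence of dimensions $k\to\infty$. Suppose that $m_2\to m$ and $\beta(w)\to\beta\in[-\infty,\infty]$. Then
$$\limsup\ \operatorname{vol}\mathcal P(w)/\Omega_k\le\Psi(m,\beta).$$

*Proof.* Averaging does not change the numbers $m_\ell$, so by Lemma 2.5 we may assume $w=\bar w$. For $|S|=j$, let $\kappa_\ell(j)$ be the average of $(-1)^{|T\cap S|}$ over all $\ell$-subsets $T$ of $[k]$. This is a normalized Krawtchouk polynomial [11]. Every $\lambda\in\mathcal P(w)$ satisfies
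$$L_j\le F(j):=\frac k2\sum_{\ell=1}^km_\ell\,\big(1-\kappa_\ell(j)\big)\qquad\text{for all }j\in[k].$$
Vectors of weight close to $k$ make $F$ oscillate with the parity of $j$. To remove this effect, for any sequence $f$ we put
$$\tilde f(j)=\tfrac14f(j-1)+\tfrac12f(j)+\tfrac14f(j+1).$$

Fix $A\ge2$. We claim that, uniformly in $w$ and in $j$ with $|y_j|\le A$,
$$\tilde F(j)=\frac j2+\frac k4+\beta(w)\,y_j+m_2\Big(\frac12-2y_j^2\Big)+o(1).\tag{5}$$
The displayed terms come from
$$\kappa_1(j)=1-\frac{2j}k,\qquad\kappa_2(j)=\frac{(k-2j)^2-k}{k(k-1)},$$
since $\tilde\kappa_1=\kappa_1$ and $\tilde\kappa_2=\kappa_2+O(k^{-2})$. It remains to show that $\tilde\kappa_\ell(j)=o(1/k)$ uniformly for $\ell\ge3$.

Orthogonality of the characters $S\mapsto(-1)^{|T\cap S|}$ gives
$$\sum_{j=0}^k2^{-k}\binom kj\kappa_\ell(j)^2=\binom k\ell^{-1}.$$
For $|y_j|\le A+1$, the number $2^{-k}\binom kj$ is at least a positive constant times $k^{-1/2}$. Hence $\kappa_\ell(j)=O(k^{-5/4})$ for $3\le\ell\le k-3$. For the three largest weights we use $\kappa_{k-\ell}(j)=(-1)^j\kappa_\ell(j)$. It shows that $|\tilde\kappa_{k-\ell}(j)|$ is a quarter of the absolute value of the second difference of $\kappa_\ell$. This is $O(k^{-2})$ for $\ell\in\{0,1,2\}$, and (5) follows.

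For large $k$, every $\lambda\in\mathcal P(w)$ now satisfies
$$L_h\le\tilde L_{h+1}\le\tilde F(h+1)\le k/2+2\le\tau.$$
So $\mathcal P(w)\subseteq\mathcal H$.

Let $\lambda$ be uniform in $\mathcal H$, and fix $0<\eta<1$. Apply Lemma 3.2(a) with $A+1$ in place of $A$, and average it over $j-1,j,j+1$ with the weights above. Combined with $\tilde L_j\le\tilde F(j)$ and (5), this shows that, outside an event of probability $o(1)$, the condition $\lambda\in\mathcal P(w)$ implies
$$Y_h-\frac{m_2}2+\max_{|y_j|\le A}\Big(\big(\zeta-\beta(w)\big)y_j-(1-4m_2)\frac{y_j^2}2\Big)\le2\eta.\tag{6}$$

If $\beta=\pm\infty$, the left side of (6) tends to infinity in probability. Then $\operatorname{vol}\mathcal P(w)=o(\Omega_k)$ by (2), as required.

If $\beta$ is finite, the left side converges in distribution to $3-X/2-m/2+W_A$, because the mesh of the points $y_j$ tends to zero. Hence
$$\limsup\Pr[\lambda\in\mathcal P(w)]\le\Pr[X\ge6-m-4\eta+2W_A]=e^{-6+m+4\eta}\,\mathbb E\,e^{-2W_A}.$$
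Multiply by (2), and let $\eta\to0$ and $A\to\infty$. Dominated convergence gives the result. ∎

### 3.3 The Construction

Our system consists of replicas, sums of two objects, and short simplex codes. For such a system, a network flow provides the allocation.

**Lemma 3.5.** Let $\mathcal B$ be a multiset of nonempty subsets of $[k]$, let $a,p,s\ge0$, and let
$$w=a\sum_i\mathbf 1_{e_i}+p\sum_{i<j}\mathbf 1_{e_i+e_j}+s\sum_{B\in\mathcal B}\sigma_B.$$
Write $N(S)$ for the number of members of $\mathcal B$ that meet $S$. Then $\Lambda(w)$ contains every $\lambda\in\mathbb R^k_{\ge0}$ such that
$$\lambda(S)\le a|S|+p|S|(k-|S|)+sN(S)\qquad\text{for all }S\subseteq[k].$$

*Proof.* Build a network whose vertices are a source, a sink, the objects, and the members of $\mathcal B$. The source sends an arc of capacity $a$ to each object, and an arc of capacity $s$ to each $B$. Each $B$ sends an arc of infinite capacity to each of its elements. Any two objects are joined by arcs of capacity $p$ in both directions. Object $i$ sends an arc of capacity $\lambda_i$ to the sink.

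Consider a cut of finite capacity, and let $S$ be the set of objects on the sink side. Every $B$ that meets $S$ is also on the sink side. So the cut has capacity at least
$$a|S|+p|S|(k-|S|)+sN(S)+\lambda([k]\setminus S)\ge\lambda([k]).$$
By Theorem A.2 there is an acyclic flow that saturates all arcs into the sink. It uses at most one of the two arcs between any two objects. Decompose it into paths.

Consider a path of value $x$ that visits the objects $i_0,\dots,i_r$ in this order. If it reaches $i_0$ directly from the source, then $x\mathbf 1_{e_{i_0}}$ serves $i_0$ at rate $x$. If it passes through $B$, then $x\sigma_B$ does so by Lemma 2.3. In either case, adjoin the vectors $e_{i_0}+e_{i_1},\dots,e_{i_{r-1}}+e_{i_r}$ to each recovery set used. These sets now recover $i_r$, and we use them to serve $i_r$ at rate $x$. The sum of these allocations over all paths serves $\lambda$, and the arc capacities bound its loads by $w$. ∎

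A single simplex code on all objects would have length $2^k-1$. The next lemma lets us keep the length polynomial.

**Lemma 3.6.** Let $k\ge2$ and $d=\lceil12\ln k\rceil$. There is a multiset $\mathcal B$ of $k^4$ nonempty subsets of $[k]$, each of size at most $d$, such that
$$N(S)\ge\big(1-e^{-|S|d/k}-k^{-3/2}\big)\,k^4\qquad\text{for all }S\subseteq[k].$$

*Proof.* Choose the sets independently, each as the set of values of $d$ independent uniform elements of $[k]$. Each set meets $S$ with probability at least $1-e^{-|S|d/k}$. By Theorem A.3, the inequality fails for a given $S$ with probability at most $e^{-2k}$. Since $2^ke^{-2k}<1$, some choice works for all $S$. ∎

**Proposition 3.7.** For large $k$ there is a binary fractional system $w$ of mass at most $k$, nonzero on at most $3k^{12.4}$ vectors, with $\operatorname{vol}\Lambda(w)\ge(\gamma-o(1))\,\Omega_k$.

*Proof.* Write $m=m_*$, $u=1-4m=0.780\ldots$ and $b=(1/4-m/2)k$. Note that $k/5\le b\le k/4$. Let $w$ be the system of Lemma 3.5, with $\mathcal B$ from Lemma 3.6 and
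$$a=\frac12,\qquad p=\frac{2m}{k-1},\qquad s=\frac b{k^4}.$$
Its mass is at most $k/2+mk+2b=k$. It is nonzero on at most $k^2+k^42^d\le3k^{12.4}$ vectors.

By the two lemmas, a vector $\lambda\ge0$ lies in $\Lambda(w)$ provided that, for all $j\in[k]$,
$$L_j\le\frac j2+pj(k-j)+b\big(1-e^{-jd/k}\big)-k^{-1/2}.\tag{7}$$
We have $j(k-j)=k^2/4-ky_j^2$ and $k^2/(k-1)\ge k+1$. So (7) holds for a given $j$ if
$$\Delta_j:=Y_j-\frac m2+\frac{2mk}{k-1}\,y_j^2\ \le\ -be^{-jd/k}-k^{-1/2}.\tag{8}$$

Fix $0<\eta\le0.01$, and let $\lambda$ be uniform in $\mathcal H$. Let $\mathcal E$ be the event that (b) and (c) of Lemma 3.2 hold, that $|\zeta|\le k^{1/4}$, and that
$$Y_h+\frac{\zeta^2}{2(u-2\eta)}\le\frac m2-2\eta.\tag{9}$$
We show that $\mathcal E$ implies (7) for all $j$ when $k$ is large. By (b),
$$\Delta_j\le Y_h-\frac m2+\eta+\zeta y_j-(u-2\eta)\frac{y_j^2}2.\tag{10}$$
We distinguish three ranges.

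- Let $j\ge k/4$. Maximizing the right side of (10) over $y_j\in\mathbb R$ and using (9) gives $\Delta_j\le-\eta$. Since $be^{-jd/k}\le k^{-2}$, inequality (8) holds.

- Let $3k/d\le j<k/4$. Then $k/16\le y_j^2\le k/4$, and (10) gives $\Delta_j\le4+k^{3/4}-0.76\,k/32\le-k/50$. Since $be^{-jd/k}\le be^{-3}\le k/80$, inequality (8) holds.

- Let $1\le j<3k/d$. We have $1-e^{-x}\ge x/4$ on $[0,3]$. So (c) gives $b(1-e^{-jd/k})\ge jd/20\ge0.6\,j\ln k\ge L_j$. Since $j/2\ge k^{-1/2}$, inequality (7) holds.

By Lemma 3.2, the probability of $\mathcal E$ converges to
$$\Pr\Big[X\ge6-m+4\eta+\frac{Z^2}{4(u-2\eta)}\Big]=e^{-6+m-4\eta}\ \mathbb E\exp\Big(-\frac{Z^2}{4(u-2\eta)}\Big).$$
As $\eta\to0$, this tends to $e^{-6}\Psi(m_*,0)=e^{-6}\gamma$. The system $w$ does not depend on $\eta$, so the result follows from (2). ∎

*Proof of Theorem 3.1.* For $G\in\mathbb F_2^{k\times n}$ let $w=(k/n)w_G$, which has mass $k$. By Lemmas 2.2 and 2.4,
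$$\operatorname{vol}\Lambda(G)\le(n/k)^k\operatorname{vol}\mathcal P(w).$$
Every sequence of such systems with $k\to\infty$ has a subsequence along which $(m_2,\beta(w))$ converges in $[0,1]\times[-\infty,\infty]$. Proposition 3.4 and Lemma 3.3 therefore give the first part. Under the hypothesis of the third part, they force every subsequential limit to be $(m_*,0)$, which is the claim.

For the second part, apply Lemma 2.2(3) to the system of Proposition 3.7, with $M=3k^{12.4}$. For $n\ge k^{14}$ we have $(1-M/n)^k\ge1-3k^{-0.6}$. ∎

**Remark 3.8.** The first part of Theorem 3.1 extends to nonlinear binary codes by a standard Fourier argument. Let server $\nu$ store $g_\nu(x)$ for an arbitrary function $g_\nu:\mathbb F_2^k\to\mathbb F_2$. Call $R$ a recovery set for object $i$ if $(g_\nu(x))_{\nu\in R}$ determines $x_i$.

Let $z$ be the indicator vector of $S$. For each $x$, the set of servers with $g_\nu(x)\ne g_\nu(x+z)$ meets every recovery set of every object in $S$. So its size is at least $\lambda(S)$ for every served vector $\lambda$. Let $\hat f_\nu(v)$ be the normalized Fourier coefficients of $(-1)^{g_\nu}$. Averaging over $x$ and using Parseval's identity gives
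$$\lambda(S)\le\sum_\nu\ \sum_{v\cdot z=1}\hat f_\nu(v)^2.$$
Hence the region lies in $\mathcal P(w)$ for $w(v)=\sum_\nu\hat f_\nu(v)^2$, and $|w|\le n$. After scaling, Proposition 3.4 applies.

## 4. The Role of the Field Size

We now compare different fields. We first show that the supports of the stored vectors carry all the information needed to reproduce a region over any field other than $\mathbb F_2$.

**Theorem 4.1.** Let $w$ be a fractional system over any finite field, and let $q\ge3$ be a prime power. There is a fractional system $w'$ over $\mathbb F_q$ with $|w'|=|w|$ and $\Lambda(w')\supseteq\Lambda(w)$.

*Proof.* For nonempty $T\subseteq[k]$, let $w_T$ be the total mass of $w$ on vectors with support $T$. Define $w'(z)=w_T/(q-1)^{|T|}$ for each $z\in\mathbb F_q^k$ with support $T$. Then $|w'|=|w|$.

Take an admissible allocation for $w$. We may assume that it uses only minimal recovery sets. If $R=\{v_1,\dots,v_r\}$ is such a set for object $i$, then $e_i$ is a linear combination of $v_1,\dots,v_r$ with all coefficients nonzero. Therefore coordinate $i$ lies in at least one of their supports, and no other coordinate lies in exactly one.

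Since $q\ge3$, every element of $\mathbb F_q$ is a sum of two nonzero elements, and hence of any prescribed number $t\ge2$ of them. Working one coordinate at a time, we can thus choose $z_1,\dots,z_r\in\mathbb F_q^k$ with
$$\operatorname{supp}(z_a)=\operatorname{supp}(v_a)\ \text{ for all }a,\qquad z_1+\dots+z_r=e_i.$$
Let $D$ be a uniformly random invertible diagonal matrix over $\mathbb F_q$. Then $\{Dz_1,\dots,Dz_r\}$ is a recovery set for object $i$, and each $Dz_a$ is uniform among the vectors with its support.

Distribute the rate $\lambda_{i,R}$ according to the law of this random set. The new allocation serves the same vector. Its load on a vector with support $T$ is at most
$$(q-1)^{-|T|}\sum_{i,R}\lambda_{i,R}\,\big|\{v\in R\mid\operatorname{supp}(v)=T\}\big|\le(q-1)^{-|T|}\,w_T.\qquad∎$$

Taking $q=3$ and rounding $w'$ up gives the following statement. It answers the field size question of [8] up to a number of servers that depends only on $k$.

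**Corollary 4.2.** For every prime power $q$ and every system $G\in\mathbb F_q^{k\times n}$, there is a system $G'$ over $\mathbb F_3$ with at most $n+3^k$ servers and $\Lambda(G')\supseteq\Lambda(G)$.

We can now describe the growth of the maximum volume over every field.

**Theorem 4.3.** For each prime power $q$ there is a constant $c_q$ such that $V_q(n,k)\le(c_q\,n/k)^k$ for all $n\ge k$, and
$$V_q(n,k)^{1/k}=(c_q+o(1))\,\frac nk\qquad\text{as }k\to\infty\text{ and }n/k\to\infty.$$
We have $c_2=\sqrt e$. For all $q\ge3$ we have $c_q=c_3$, and $1.70<c_3\le e^2/4$.

Let $v_q(k)$ be the supremum of $\operatorname{vol}\Lambda(w)$ over fractional systems on $\mathbb F_q^k$ of mass at most $k$. We first prove the two estimates needed for $c_3$.

**Proposition 4.4.** For all $q$ and $k$ we have $v_q(k)\le k^k(k+1)^k/(2k)!$.

*Proof.* For $S\subseteq[k]$, let $\varphi_S(v)$ be $0$, $1$ or $1/2$ according as $|\operatorname{supp}(v)\cap S|$ is zero, one, or at least two. Let $R$ be a recovery set for some $i\in S$. At least one vector of $R$ has support meeting $S$. If exactly one does, then its restriction to $S$ is a multiple of $e_i$. In all cases $\sum_{v\in R}\varphi_S(v)\ge1$. Hence
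$$\lambda(S)\le\sum_vw(v)\varphi_S(v)\qquad\text{for all }\lambda\in\Lambda(w).$$
By Lemma 2.5 we may assume $w=\bar w$. The right side then depends only on $|S|$, so it bounds $L_{|S|}$.

Order the set $\{0\}\cup[k]$ uniformly at random, and let $S$ consist of the elements that precede $0$. For each $T\subseteq[k]$, the number $|T\cap S|$ is uniform on $\{0,\dots,|T|\}$. So $\mathbb E\,\varphi_S(v)=1/2$ for every $v\ne0$, and
$$k\ge|w|\ge2\,\mathbb E\,L_{|S|}=\sum_{i=1}^k2\,\mathbb E\min\{i,|S|\}\,\delta_i=\sum_{i=1}^k\frac{i(2k+1-i)}{k+1}\,\delta_i.$$
The result follows from (1), since $\prod_{i=1}^ki(2k+1-i)=(2k)!$. ∎

The advantage of $\mathbb F_3$ over $\mathbb F_2$ is that the two vectors $e_i+e_j$ and $e_i-e_j$ recover $e_i$ without further help.

**Proposition 4.5.** We have
$$\limsup_{k\to\infty}v_3(k)^{1/k}\ge\frac{4\,e^{2/5}\,(3/4)^{1/4}}{3.265}=1.7008\ldots$$

*Proof.* Let $k$ be divisible by $4$, and let
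$$w_0=\frac32\sum_i\mathbf 1_{e_i}+\frac1k\sum_{i<j}\big(\mathbf 1_{e_i+e_j}+\mathbf 1_{e_i-e_j}\big).$$
Its mass is at most $5k/2$. Its region is invariant under permutations of the coordinates, because changing the sign of a vector does not affect spans.

Consider the following allocation. For $i<j$ with $j-i\le k/4$, serve $i$ at rate $1/k$ from $\{e_i+e_j,\,e_i-e_j\}$. For $j-i>k/4$, serve $i$ at rate $1/k$ from each of the two sets $\{e_i\pm e_j,\,e_j\}$. This puts load at most $2(j/k-1/4)^+\le3/2$ on $e_j$. Use the remaining capacity of $e_j$ to serve $j$. We conclude that $\Lambda(w_0)$ contains the point $(\psi(i/k))_{i\in[k]}$, where
$$\psi(x)=\tfrac32-2\big(x-\tfrac14\big)^++\min\big\{\tfrac14,\,1-x\big\}+2\big(\tfrac34-x\big)^+.$$
Thus $\psi(1)=0$, and $-\psi'$ equals $2$, $4$, $3$ on the intervals $(0,\frac14)$, $(\frac14,\frac34)$, $(\frac34,1)$ respectively.

Let $\chi$ be the continuous function on $(0,1]$ that agrees with $\psi$ on $[\frac25,1]$ and has $-\chi'(x)=8/(5x)$ on $(0,\frac25)$. Then $\chi$ is strictly decreasing and $\chi\ge\psi$. Moreover,
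$$\int_0^1(\chi-\psi)\,dx=\int_0^{2/5}x\,(\psi'-\chi')\,dx=0.64-0.2575=0.3825,$$
$$I:=\int_0^1\ln|\chi'|\,dx=\ln4+\tfrac25+\tfrac14\ln\tfrac34.$$

Fix $\varepsilon>0$ and let $w=w_0+(0.3825+\varepsilon)k\,\sigma_{[k]}$. Its mass is at most $(3.265+2\varepsilon)k$. By Lemmas 2.2 and 2.3, $\Lambda(w)$ contains every $\lambda\ge0$ with
$$\sum_i\big(\lambda_{(i)}-\psi(i/k)\big)^+\le(0.3825+\varepsilon)k.\tag{11}$$

Let $U_1,\dots,U_k$ be independent and uniform on $(0,1)$, with increasing rearrangement $U^*_1\le\dots\le U^*_k$. Put $\lambda_i=\chi(U_i)$. Since $\psi$ is $4$-Lipschitz, the left side of (11) is at most
$$\sum_i(\chi-\psi)(U_i)+4\sum_i|U_i^*-i/k|.$$
By the law of large numbers and the Glivenko–Cantelli theorem, with probability $1-o(1)$ both (11) and $\prod_i|\chi'(U_i)|\ge e^{(I-\varepsilon)k}$ hold. The change of variables formula now gives $\operatorname{vol}\Lambda(w)\ge(1-o(1))\,e^{(I-\varepsilon)k}$. Scale $w$ to mass $k$ and let $\varepsilon\to0$. ∎

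*Proof of Theorem 4.3.* If two systems are placed on disjoint sets of objects, the resulting region contains the product of their regions. So $v_q(k+k')\ge v_q(k)v_q(k')$. Also $1\le v_q(k)\le e^k$. By Fekete's lemma, $v_q(k)^{1/k}$ converges to its supremum, which we call $c_q$. Scaling gives
$$V_q(n,k)\le(n/k)^kv_q(k)\le(c_q\,n/k)^k.$$

For the lower bound, fix $k_0$ and a system $w_0$ on $k_0$ objects of mass at most $k_0$. Place $\lfloor k/k_0\rfloor$ copies of it on disjoint sets of objects, and give mass $1$ to $e_i$ for each remaining object $i$. Lemma 2.2(3) with $M=q^{k_0}k$ gives
$$V_q(n,k)^{1/k}\ge\Big(\frac nk-q^{k_0}\Big)\big(\operatorname{vol}\Lambda(w_0)\big)^{\lfloor k/k_0\rfloor/k}.$$
We can choose $(\operatorname{vol}\Lambda(w_0))^{1/k_0}$ arbitrarily close to $c_q$, so the asymptotic formula follows.

Lemmas 2.4 and 3.3 and Propositions 3.4 and 3.7 give $v_2(k)=(\gamma+o(1))\Omega_k$, hence $c_2=\sqrt e$. Theorem 4.1, applied in both directions, gives $v_q(k)=v_3(k)$ for all $q\ge3$. The bounds on $c_3$ follow from Proposition 4.5, and from Proposition 4.4 with Stirling's formula. ∎

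**Remark 4.6.** The field $\mathbb F_3$ in Corollary 4.2 cannot be replaced by $\mathbb F_2$, even if $3^k$ is replaced by an arbitrary function of $k$. Otherwise, letting $n\to\infty$ would give $v_2(k)\ge v_3(k)$ for all $k$, whereas $c_3>1.03\,c_2$.

## 5. Independent Demands

We finish with the second design problem of [2], in which the demand has a known distribution. For independent bounded demands and binary codes, the required mass has a sharp threshold.

**Theorem 5.1.** Let $\xi_1,\dots,\xi_k$ be independent random variables with values in $[0,1]$, let $a_i$ be a median of $\xi_i$, and let
$$\rho=\sum_{i=1}^k\big(\mathbb E\,\xi_i+\mathbb E|\xi_i-a_i|\big).$$
Write $\xi=(\xi_1,\dots,\xi_k)$, and let $\varepsilon>0$.

1. Some binary fractional system $w$ with $|w|\le\rho+\varepsilon k$ has $\Pr[\xi\in\Lambda(w)]\ge1-e^{-\varepsilon^2k/2}$.
2. Every binary fractional system $w$ with $|w|\le\rho-\varepsilon k$ has $\Pr[\xi\in\Lambda(w)]\le e^{-\varepsilon^2k/2}$.

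*Proof.* Since $|x|=2x^+-x$, we have $\rho=\sum_i\big(a_i+2\,\mathbb E(\xi_i-a_i)^+\big)$.

For the first part, take
$$w=\sum_ia_i\mathbf 1_{e_i}+b\,\sigma_{[k]},\qquad b=\sum_i\mathbb E(\xi_i-a_i)^++\frac{\varepsilon k}2.$$
Its mass is at most $\rho+\varepsilon k$, and it serves $\xi$ whenever $\sum_i(\xi_i-a_i)^+\le b$. Theorem A.3 gives the stated probability.

For the second part, let $S$ contain all $i$ with $\xi_i>a_i$ and no $i$ with $\xi_i<a_i$. Break ties with independent coins, so that each $i$ lies in $S$ with probability $1/2$. Then $S$ is a uniformly random subset of $[k]$, and
$$\mathbb E\,w[S]=|w|/2,\qquad\mathbb E\,\xi(S)=\rho/2.$$
Let $f(\xi)$ be the $\ell_1$-distance from $\xi$ to $\Lambda(w)$. Lemma 2.4 gives $\xi(S)\le w[S]+f(\xi)$, so $\mathbb Ef(\xi)\ge\varepsilon k/2$. Changing one coordinate of $\xi$ changes $f$ by at most $1$. Hence Theorem A.3 gives $\Pr[f(\xi)=0]\le e^{-\varepsilon^2k/2}$. ∎

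In terms of matrices, $t(\rho+\varepsilon k)+2^k$ binary servers suffice to support the demand $t\xi$ with probability exponentially close to one. With at most $t(\rho-\varepsilon k)$ servers, the probability is exponentially small.

**Example 5.2.** Let each $\xi_i$ be uniform on $[0,1]$. To succeed with probability tending to one, replication alone needs mass $(1-o(1))k$, and so does the simplex code alone. The threshold of Theorem 5.1 is $3k/4$. It is reached by spending mass $k/2$ on replicas and $(1/4+o(1))k$ on the simplex code. ▲

## Appendix A. Convexity, Flows, and Probability

We state here the classical results used above.

**Theorem A.1** (Brunn–Minkowski; see [13]). For nonempty compact convex sets $K_1,\dots,K_r\subseteq\mathbb R^k$,
$$\operatorname{vol}\Big(\frac{K_1+\dots+K_r}r\Big)^{1/k}\ge\frac1r\sum_{a=1}^r\operatorname{vol}(K_a)^{1/k}.$$

**Theorem A.2** (Max-flow min-cut; see [14]). In a finite directed network that has a source–sink cut of finite capacity, the maximum value of a flow equals the minimum capacity of a cut. Some maximum flow has no directed cycle in its support, and such a flow is a nonnegative combination of source–sink paths.

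**Theorem A.3** (McDiarmid [12]). Let $f$ be a real function of $r$ independent random variables, and suppose that changing one variable changes $f$ by at most $1$. For $t>0$, each of the events $f\ge\mathbb Ef+t$ and $f\le\mathbb Ef-t$ has probability at most $e^{-2t^2/r}$.

**Proposition A.4** (see [16, Chapter V]). Let $X_0,\dots,X_k$ be independent exponential random variables of mean $1$. Then $(X_1,\dots,X_k)/(X_0+\dots+X_k)$ is uniformly distributed in the simplex $\{x\in\mathbb R^k_{\ge0}\mid x_1+\dots+x_k\le1\}$.
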